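# An elementary convergence proof for the entropy-exponential central path in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a semidefinite program with a surjective constraint operator and strictly feasible primal and dual problems. We give a short proof of the theorem of Ferreira, Oliveira and Silva that its entropy-exponential central path converges: the primal path to the analytic center of the optimal set with respect to the entropy, and the dual path to a dual optimal solution. The proof bounds the number of oscillations of each dual coordinate by means of the theorems of Rolle, Sard and Bézout. It uses neither semianalytic sets nor o-minimality, and it closes a gap in the original argument. Under the same assumptions we treat the Kullback–Leibler proximal point method, with parameters whose reciprocals have infinite sum, and show that its dual sequence converges even without averaging.

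**Keywords** Central path · Semidefinite programming · Exponential penalty · Khovanskii–Rolle argument · Generalized proximal point methods

## 1 Introduction

Our main aim is to prove by elementary means that the central paths defined by the entropy and exponential penalties in semidefinite programming converge. Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{tr}XY$. Given $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ with adjoint $\mathcal A^*$, consider

$$(P)\qquad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},$$

$$(D)\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$

Fix $L\in\mathbb S^n$ and put $h(X)=X\bullet\ln X-X\bullet(L+I)$ for $X\succeq0$, with $0\ln0=0$. For $\mu>0$, the penalized problems are

$$(P_\mu)\qquad \min\{C\bullet X+\mu h(X):\ \mathcal AX=b,\ X\succeq0\},$$

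$$(D_\mu)\qquad \max\{b^Ty-\mu\operatorname{tr}e^{L-S/\mu}:\ \mathcal A^*y+S=C\}.$$

Their solutions form the *primal-dual central path* $(X(\mu),y(\mu),S(\mu))$. The choice $L=-I$ gives the entropy $h(X)=X\bullet\ln X$. The choice $L=\ln X_0$ gives, up to a constant, the Kullback–Leibler distance to $X_0\succ0$. Our standing assumptions are those of Ferreira, Oliveira and Silva [6]:

**(A1)** $\mathcal A$ is surjective;

**(A2)** $(P)$ has a feasible point $X^0\succ0$, and $(D)$ has a feasible point $(y^0,S^0)$ with $S^0\succ0$.

The main theorem of [6], stated there for these two choices of $L$, says that the path converges to a primal-dual optimal solution as $\mu\downarrow0$, and that the primal limit minimizes $h$ over the optimal set. We prove it for every $L$ in Theorem 2.1. Strict complementarity and uniqueness of solutions are not assumed.

The difficult part is the convergence of the dual path. In linear programming it is due to Cominetti and San Martín [4]; see also Iusem and Monteiro [9]. For the logarithmic barrier in semidefinite programming, Halická et al. [8] used the curve selection lemma, and the proof in [6] follows them with the semianalytic version of that lemma. However, the analytic arc which that proof requires need not exist (Remark 2.1). Paths for a wider class of spectral penalties are studied by López and Ramírez [12].

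Another approach, used by Graña Drummond and Peterzil [7] and by Basu and Mohammad-Nezhad [1] for logarithmic barriers, is the monotonicity theorem for o-minimal structures. It applies to the present path through Wilkie's theorem [15] on the real exponential field. The deduction is brief, but it leaves the whole difficulty in Wilkie's theorem, which rests on Khovanskii's finiteness theorem [11] together with a long model completeness proof.

We show that a special case of Khovanskii's theorem is enough, and we prove that case in full (Lemma 2.1). After diagonalizing $X$, the condition that a dual coordinate take a given value becomes a square system of equations with rational derivatives. Such a system has boundedly many regular solutions. Multiple eigenvalues make solutions singular, but any finite number of oscillations survives a small change of the data, and for almost all data every solution is regular. The remaining convex analysis comes from a single classical inequality.

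Our second aim concerns the entropic proximal point method of Doljansky and Teboulle [5]. As in [6], which builds on Iusem et al. [10] and on [9], its primal iterates and averaged dual iterates lie on a central path and therefore converge. The same counting argument shows that the dual iterates converge without averaging, a question left open in [6, Sect. 4].

Subsect. 1.1 lists the tools. Sect. 2 proves the main theorem, Sect. 3 treats the proximal method, and Sect. 4 contains closing comments. The Appendix proves the classical inequality.

### 1.1 Notation and terminology

We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semidefinite and positive definite cones, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Smooth means $C^\infty$. A solution $u$ of $F(u)=c$ is *regular* if the differential $dF(u)$ is surjective, and $c$ is a *regular value* if all solutions are regular. A function is *rational on* an open set $U\subset\mathbb R^N$ if it is a quotient of polynomials whose denominator has no zero in $U$.

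Besides calculus, including the analytic implicit function theorem, we use two textbook results.

*Sard's theorem* [14]. For a smooth map from a smooth submanifold of $\mathbb R^N$ to $\mathbb R^k$, almost every point of $\mathbb R^k$ is a regular value.

*Bézout's inequality* ([3, Sect. 11.5], [13, Theorem 2.9]). A system of $N$ real polynomial equations in $N$ unknowns, of degrees $d_1,\dots,d_N$, has at most $d_1\cdots d_N$ regular real solutions.

The following is Klein's inequality.

**Lemma 1.1** *For $X\in\mathbb S^n_+$ and $Z\in\mathbb S^n$,*

$$X\bullet\ln X-\operatorname{tr}X-X\bullet Z+\operatorname{tr}e^Z\ge0,$$

*with equality if and only if $X=e^Z$. Moreover, $h$ is strictly convex on $\mathbb S^n_+$.*

*Proof* See the Appendix. □

## 2 The primal-dual central path

We first establish existence of the path, primal convergence and dual boundedness, by standard arguments. We then exclude oscillation.

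Let $\phi_\mu(X)$ and $\psi_\mu(y)$ be the objective functions of $(P_\mu)$ and $(D_\mu)$, where $S=C-\mathcal A^*y$. Lemma 1.1 with $Z=L-S/\mu$ reads

$$\psi_\mu(y)\le\phi_\mu(X)+y^T(b-\mathcal AX)\qquad(X\succeq0,\ y\in\mathbb R^m),\tag{1}$$

with equality exactly when $X=e^{L-S/\mu}$.

We shall need to vary $b$ and $C$, keeping $\mathcal A$ and $L$ fixed. The set $B=\mathcal A(\mathbb S^n_{++})$ is open by A1 and contains the given $b$ by A2.

**Proposition 2.1** *For all $\mu>0$, $b\in B$ and $C\in\mathbb S^n$, the system*

$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad X=e^{L-S/\mu}\tag{2}$$

*has exactly one solution. It is analytic in $(\mu,b,C)$ and consists of the unique solutions of $(P_\mu)$ and $(D_\mu)$.*

*Proof* Let $K\subset\mathbb S^n_{++}$ be a closed ball centered at a point of $\mathcal A^{-1}(b)$. By A1, $\mathcal A(K)$ contains a closed ball of some radius $r>0$ centered at $b$. Apply (1) to an $X\in K$ with $y^T(\mathcal AX-b)=r\|y\|$. This gives

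$$\psi_\mu(y)\le\max_K\phi_\mu-r\|y\|,\tag{3}$$

so $\psi_\mu$ attains its maximum.

With $Z=L-S/\mu$ we have $\nabla\psi_\mu(y)=b-\mathcal Ae^Z$, so (2) says exactly that $y$ is a critical point of $\psi_\mu$. The derivative of the exponential at $Z$ in the direction $W$ is $\int_0^1e^{sZ}We^{(1-s)Z}ds$. For $v\ne0$ we have $W=\mathcal A^*v\neq0$, and hence

$$v^T\nabla^2\psi_\mu(y)\,v=-\frac1\mu\int_0^1\big\|e^{sZ/2}We^{(1-s)Z/2}\big\|^2ds<0.$$

Thus the critical point is unique, and it is analytic in $(\mu,b,C)$ by the implicit function theorem. At this point $y$, (1) gives $\phi_\mu(X)\ge\psi_\mu(y)$ for every feasible $X$, with equality exactly for the $X$ of (2). □

We write $y(\mu;b,C)$ when the data vary, and $y(\mu)$ for the given data.

On the feasible set of $(P)$ we have $C\bullet X=S^0\bullet X+b^Ty^0$ with $S^0\succ0$. Hence the optimal set of $(P)$ is nonempty, compact and convex. The unique minimizer $X^c$ of $h$ on this set is its *analytic center* with respect to $h$.

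**Proposition 2.2** *The central path has the following properties:*

(i) *$X(\mu)\to X^c$ as $\mu\downarrow0$;*

(ii) *$(y(\mu),S(\mu))$ is bounded for $0<\mu\le1$, and its cluster points as $\mu\downarrow0$ solve $(D)$.*

*Proof* (i) Since $X^c$ solves $(P)$ and $X(\mu)$ solves $(P_\mu)$,

$$0\le C\bullet(X(\mu)-X^c)\le\mu\big(h(X^c)-h(X(\mu))\big).$$

So $X(\mu)$ lies in $\{X\succeq0:h(X)\le h(X^c)\}$, which is compact because $x\ln x$ grows superlinearly. The right side therefore tends to zero. Every cluster point is thus optimal and satisfies $h\le h(X^c)$, so it equals $X^c$.

(ii) Since $L-S^0/\mu\preceq L$, for $0<\mu\le1$ we have

$$\psi_\mu(y(\mu))\ge\psi_\mu(y^0)\ge b^Ty^0-ne^{\|L\|}.$$

In (3), $K$ and $r$ do not depend on $\mu$, so $y(\mu)$ and $S(\mu)$ are bounded. By (2),

$$S(\mu)=\mu\big(L-\ln X(\mu)\big)\succeq\mu\big(L-X(\mu)\big),$$

$$X(\mu)\bullet S(\mu)=-\mu\big(h(X(\mu))+\operatorname{tr}X(\mu)\big).$$

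By (i), a cluster point $(y^*,S^*)$ therefore satisfies $S^*\succeq0$ and $C\bullet X^c-b^Ty^*=X^c\bullet S^*=0$. It is optimal by weak duality. □

The next lemma is a special case of Khovanskii's finiteness theorem, and the proof is a pared-down form of his Rolle argument [11]. Lotz and Natarajan [13] give an account of the general theorem. Logarithmic equations are exchanged for algebraic ones in a similar way by Bihan and Sottile [2].

**Lemma 2.1** *Let $g$ be a polynomial and $U=\{u\in\mathbb R^N:g(u)\ne0\}$. Let $F:U\to\mathbb R^N$ be a smooth map whose first partial derivatives are rational on $U$. Then there is an integer $\nu$ such that, for every $c\in\mathbb R^N$, the system $F=c$ has at most $\nu$ regular solutions.*

*Proof* We use induction on the number of components of $F$ that are not rational on $U$. If every $F_i=p_i/q_i$ is rational, apply Bézout's inequality to the equations $p_i-c_iq_i=0$.

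Otherwise we may suppose that $F_N$ is not rational. Let $J$ be the numerator of the rational function $\det dF$, and put

$$V=\{u:g(u)J(u)\ne0\},\qquad \rho(u)=\|u\|^2+\frac1{g(u)^2J(u)^2}.$$

The function $\rho$ is rational on $V$ and has compact sublevel sets. The induction hypothesis gives a bound $\nu$ for the map $(F_1,\dots,F_{N-1},\rho)$ on $V$. We show that the same bound works for $F$.

Let $u_1,\dots,u_k$ be distinct regular solutions of $F=c$. They lie on

$$\Gamma=\{u\in V:\ F_i(u)=c_i\ \text{ for } i<N\}.$$

Since $dF$ is invertible throughout $V$, the set $\Gamma$ is a smooth curve on which $F_N$ has no critical point. Hence no component of $\Gamma$ is compact and, by Rolle's theorem, $u_1,\dots,u_k$ lie on distinct components $\Gamma_1,\dots,\Gamma_k$.

Each $\Gamma_l$ is closed in $V$ and not compact, so $\rho$ is unbounded on it. Being connected, $\Gamma_l$ meets every level of $\rho$ above $\rho(u_l)$. By Sard's theorem, choose a regular value $R>\max_l\rho(u_l)$ of $\rho|_\Gamma$. Then each $\Gamma_l$ contains a regular solution of

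$$(F_1,\dots,F_{N-1},\rho)=(c_1,\dots,c_{N-1},R),$$

and so $k\le\nu$. □

**Proposition 2.3** *Fix $j\in\{1,\dots,m\}$. There is an integer $\nu$ such that, for almost every $(\tilde b,\tilde C,\tilde a)\in B\times\mathbb S^n\times\mathbb R$, the equation $y_j(\mu;\tilde b,\tilde C)=\tilde a$ has at most $\nu$ solutions $\mu>0$.*

*Proof* Take independent variables

$$u=(Q,x,z,y,\mu)\in\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R^n\times\mathbb R^m\times\mathbb R.$$

On $U=\{u:x_1\cdots x_n\ne0\}$ define

$$E(u)=\big(Q^TQ-I,\ (\ln|x_i|-z_i)_{i=1}^n\big)\in\mathbb S^n\times\mathbb R^n,$$

$$H(u)=\big(\mathcal A(Q\operatorname{diag}(x)Q^T),\ \mathcal A^*y+\mu(L-Q\operatorname{diag}(z)Q^T)\big)\in\mathbb R^m\times\mathbb S^n.$$

The map $F=(E,H,y_j)$ has $n^2+2n+m+1$ components and as many variables, and its partial derivatives are rational on $U$. Let $\nu$ be its bound from Lemma 2.1.

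On $M=E^{-1}(0)$ the differential $dE$ is surjective, since the variation $\dot Q=QW/2$, $\dot z=-w$ has image $(W,w)$. So $M$ is a smooth manifold with tangent spaces $\ker dE$. By Sard's theorem, almost every $(\tilde b,\tilde C,\tilde a)$ is a regular value of $(H,y_j)|_M$. For such a value, consider the system

$$F(u)=(0,\tilde b,\tilde C,\tilde a).\tag{4}$$

At each solution, $dE$ is surjective and $d(H,y_j)$ is surjective on $\ker dE$, so $dF$ is surjective. Hence (4) has at most $\nu$ solutions.

Now suppose that $y_j(\mu;\tilde b,\tilde C)=\tilde a$. Choose any orthogonal diagonalization $X(\mu;\tilde b,\tilde C)=Q\operatorname{diag}(x)Q^T$, and put $z_i=\ln x_i$ and $y=y(\mu;\tilde b,\tilde C)$. By (2), the point $(Q,x,z,y,\mu)$ solves (4). Distinct values of $\mu$ give distinct points, so there are at most $\nu$ of them. □

**Theorem 2.1** *Assume A1 and A2, and let $L\in\mathbb S^n$. As $\mu\downarrow0$, the path $(X(\mu),y(\mu),S(\mu))$ converges to a point $(X^c,y^*,S^*)$, where $X^c$ is the analytic center of the optimal set of $(P)$ with respect to $h$, and $(y^*,S^*)$ solves $(D)$.*

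*Proof* By Proposition 2.2 and the relation $S=C-\mathcal A^*y$, it suffices to rule out

$$\liminf_{\mu\downarrow0}y_j(\mu)<a<\limsup_{\mu\downarrow0}y_j(\mu).$$

Suppose this holds for some $j$ and $a$, and take $\nu$ from Proposition 2.3. There are $\mu_0>\dots>\mu_{\nu+1}>0$ such that

$$(-1)^i\big(y_j(\mu_i;b,C)-a\big)>0,\qquad i=0,\dots,\nu+1.$$

By continuity, these finitely many inequalities remain true for all $(\tilde b,\tilde C,\tilde a)$ in a neighborhood of $(b,C,a)$. For each such triple, the intermediate value theorem gives $\nu+1$ solutions of $y_j(\mu;\tilde b,\tilde C)=\tilde a$. The neighborhood has positive measure, which contradicts Proposition 2.3. □

*Remark 2.1* The proof of [6, Theorem 2.4] selects an arc $t\mapsto(X,y,S,\mu)(t)$ that is analytic at $t=0$, lies on the path for $t>0$, and has $\mu(0)=0$. Such an arc need not exist. Take

$$n=2,\qquad \mathcal AX=X_{11},\qquad b=1,\qquad C=\operatorname{diag}(0,1),\qquad L=-I.$$

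Then A1 and A2 hold, and $X(\mu)=\operatorname{diag}(1,e^{-1-1/\mu})$. For some $\kappa>0$ and all small $t>0$, the arc would satisfy $\mu(t)\le\kappa t$ and hence $0<X_{22}(t)\le e^{-1/(\kappa t)}$. No function analytic at $0$ behaves in this way. The curve selection lemma requires an analytic description of the set near the limit point, and the logarithm is not analytic at a singular matrix. By Theorem 2.1, the conclusion of [6] is nevertheless correct.

## 3 Central paths and the generalized proximal point method

We now apply Theorem 2.1 to the proximal method for the Kullback–Leibler distance

$$D(X,Y)=X\bullet\ln X-X\bullet\ln Y+\operatorname{tr}Y-\operatorname{tr}X.$$

Let $X_0\succ0$ be feasible for $(P)$, and let $\lambda_k>0$ satisfy $\sum_k\lambda_k^{-1}=\infty$. The primal and dual sequences are

$$X_{k+1}=\operatorname{argmin}\{C\bullet X+\lambda_kD(X,X_k):\ \mathcal AX=b,\ X\succ0\},$$

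$$S_k=\lambda_k(\ln X_k-\ln X_{k+1}).$$

The weighted dual sequence is

$$\bar S_k=\mu_k\sum_{i=0}^k\lambda_i^{-1}S_i,\qquad \mu_k=\Big(\sum_{i=0}^k\lambda_i^{-1}\Big)^{-1}.$$

In this section the central path is the one with $L=\ln X_0$, and $(X^c,y^*,S^*)$ is its limit. Thus $X^c$ minimizes $D(\cdot,X_0)$ over the optimal set of $(P)$. The following result and its telescoping proof are those of [6, Theorem 3.3].

**Theorem 3.1** *Under A1, A2 and the above conditions on $X_0$ and $\lambda_k$, the sequences are well defined, $X_{k+1}=X(\mu_k)$ and $\bar S_k=S(\mu_k)$. Hence $(X_k,\bar S_k)\to(X^c,S^*)$.*

*Proof* Apply Proposition 2.1 with $\ln X_k$ and $\lambda_k$ in place of $L$ and $\mu$. It shows inductively that $X_{k+1}\succ0$ exists and that $S_k\in C+\operatorname{Im}\mathcal A^*$. The convex combination $\bar S_k$ lies in the same affine space, and telescoping gives $\bar S_k=\mu_k(\ln X_0-\ln X_{k+1})$. So $X_{k+1}$ and $\bar S_k$ satisfy (2) with $\mu=\mu_k$. Since $\mu_k\to0$, Theorem 2.1 applies. □

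A second use of Lemma 2.1 removes the averaging.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, $S_k\to S^*$.*

*Proof* Fix $j$, and define $f=y_j-\mu\,\partial y_j/\partial\mu$ on $\Omega=(0,\infty)\times B\times\mathbb S^n$. We first show that Proposition 2.3 holds with $f$ in place of $y_j$, keeping the notation of its proof.

Let $M_+$ be the open part of $M$ on which $\mu$ and all $x_i$ are positive. Then $\pi=(\mu,H):M_+\to\Omega$ is a smooth surjection between manifolds of the same dimension. By uniqueness in (2), the $y$-coordinate of $u\in M_+$ equals $y(\pi(u))$.

Let $U'\subset U$ be the set where $d(E,\mu,H)$ is invertible. It is the complement of the zero set of a polynomial. By Cramer's rule, the solution $\xi$ of $d(E,\mu,H)\,\xi=(0,1,0)$ is rational on $U'$. On $M_+\cap U'$, the vector $\xi$ is tangent to $M$ and $d\pi(\xi)=\partial/\partial\mu$. Hence the rational function $G=y_j-\mu\,dy_j(\xi)$ equals $f\circ\pi$ there. Let $\nu$ be the bound of Lemma 2.1 for $(E,H,G)$ on $U'$.

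Almost every $(\tilde b,\tilde C,\tilde a)$ is a regular value of $(H,f\circ\pi)$ on $M_+$. This map factors through $\pi$, so $d\pi$ is invertible at each preimage of such a value. Each preimage therefore lies in $U'$ and is a regular solution of $(E,H,G)=(0,\tilde b,\tilde C,\tilde a)$. As $\pi$ is surjective, $f(\mu;\tilde b,\tilde C)=\tilde a$ has at most $\nu$ solutions $\mu$, as claimed.

Since $f$ is continuous, the proof of Theorem 2.1 now shows that $f(\mu;b,C)$ has a limit in $[-\infty,\infty]$ as $\mu\downarrow0$. Put $w(t)=t\,y(1/t)$. Then $w_j'(t)=f(1/t;b,C)$, while $w_j(t)/t\to y_j^*$ as $t\to\infty$. By l'Hôpital's rule the limit of $w_j'$ must be $y_j^*$. Thus $w'(t)\to y^*$.

Finally, let $t_k=1/\mu_k$. For $k\ge1$, Theorem 3.1 gives

$$S_k=\frac{t_k\bar S_k-t_{k-1}\bar S_{k-1}}{t_k-t_{k-1}}
=C-\mathcal A^*\left(\frac1{t_k-t_{k-1}}\int_{t_{k-1}}^{t_k}w'(t)\,dt\right),$$

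which tends to $C-\mathcal A^*y^*=S^*$. □

## 4 Final remarks

The argument that excludes oscillation looks at the path only for finitely many positive values of $\mu$. This is why it needs no description of the path at $\mu=0$, no partition of the eigenvalues according to their limits, and no continuous choice of eigenvectors. Nor does the proof require $X(\mu)$ and $S(\mu)$ to commute, so the entropy and the Kullback–Leibler distance are handled together.

The proof gives no rate of convergence and does not say which dual solution is selected. The problem raised in [6] of characterizing that solution, as [4] does for linear programming, is not settled here.

## Appendix

*Proof of Lemma 1.1* Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $X$ and $Z$, with eigenvalues $x_i$ and $z_j$. The expression in the lemma equals

$$\sum_{i,j}(u_i^Tv_j)^2\,\big(x_i\ln x_i-x_i-x_iz_j+e^{z_j}\big).$$

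The last factor is nonnegative and vanishes exactly when $x_i=e^{z_j}$. So the sum is nonnegative, and it is zero exactly when

$$u_i^T(X-e^Z)v_j=(x_i-e^{z_j})\,u_i^Tv_j=0\quad\text{for all } i,j,$$

that is, when $X=e^Z$.

Now let $X_1\ne X_2$ be positive semidefinite, with midpoint $Y$. Both vanish on $\ker Y$, so after restricting to the range of $Y$ we may assume $Y\succ0$. Adding the two strict inequalities for $(X_1,\ln Y)$ and $(X_2,\ln Y)$ gives

$$X_1\bullet\ln X_1+X_2\bullet\ln X_2>2\,Y\bullet\ln Y.$$

The continuous function $X\bullet\ln X$ is therefore strictly convex on $\mathbb S^n_+$, and $h$ differs from it by a linear function. □
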